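# On the solution set of a class of generalized variational inequalities with polytopal graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a generalized variational inequality whose set-valued map $F$ has a convex polytope as its graph and satisfies the one-sided strict monotonicity condition used by Panicucci, Pappalardo and Passacantando for descent methods. Its solution set is in general not convex. We prove that the solution pairs $(x,u)$ form a piecewise linear ball of dimension $d=\max_x\dim F(x)$, provided that $F(x)$ has dimension $d$ at every solution. Without this proviso, and under the non-strict monotonicity condition, we prove that the set of solution pairs and both of its projections are collapsible. Examples show that the first result needs both the strictness and the assumption on the dimension.

**Keywords:** generalized variational inequality, convex graph, solution set, piecewise linear ball, collapsible polyhedron.

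## 1 Introduction

Let $K\subseteq\mathbb R^n$ be closed and convex, let $F:K\rightrightarrows\mathbb R^n$, and put

$$B=\{(x,u):\ x\in K,\ \ \langle u,y-x\rangle\ge0\quad\forall\,y\in K\}.$$

The solution set of the generalized variational inequality (GVI) is $S=B\cap\mathrm{Gr}(F)$. We denote by $X$ and $U$ its projections on the variables $x$ and $u$. In a traffic model, these are the equilibrium flows and the equilibrium costs.

We use the following assumptions, where a polytope is the convex hull of a finite set.

(H1) *$\mathrm{Gr}(F)$ is a nonempty polytope whose projection on $x$ is $K$.*

(H2) *For all $x,y\in K$ and $z\in F(y)$ there is $u\in F(x)$ with $\langle u-z,x-y\rangle\ge0$.*

(H3) *In (H2) the inequality can be made strict whenever $x\ne y$.*

Panicucci, Pappalardo and Passacantando [10] studied maps with closed convex graph that satisfy (H3), which is their assumption (A3). They proved that $S$ is the set of stationary points of a differentiable gap function on $\mathrm{Gr}(F)$. Conditions (H1) and (H3) describe the polyhedral members of the class for which their descent method converges. They cover their traffic model when the bounds on each arc cost are piecewise linear and strictly increasing in the arc flow.

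For a single-valued map, (H3) makes the solution unique. A set-valued map satisfying (H3) need not be monotone, and we ask what replaces uniqueness.

**Example 1.1.** Let $K=[0,1]^3$ and $F(x)=x-D$, where $D$ is the triangle with vertices $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$. The solutions are the pairs $(\Pi_K(\zeta),\Pi_K(\zeta)-\zeta)$ with $\zeta\in D$, where $\Pi_K$ is the Euclidean projection. Thus $X$ consists of three edges of the cube meeting at the origin, while $S$ is a bent copy of $D$.

In this example all the values of $F$ are translates of one set, which parametrizes $S$. Under (H1) the shape and the combinatorial type of $F(x)$ may change with $x$, and no such parameter is given. Our main result, Theorem 4.2, shows that the conclusion survives. Put

$$d=\dim\mathrm{Gr}(F)-\dim K=\max_{x\in K}\dim F(x).$$

If (H1) and (H3) hold and $\dim F(x)=d$ for all $x\in X$, then $S$ is a piecewise linear (PL) $d$-dimensional ball. No genericity or strict complementarity is required. Under (H1) and (H2) alone, Theorem 4.1 shows that $S$, $X$ and $U$ are collapsible. This is stronger than contractibility: for instance, it excludes the dunce hat [17].

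Condition (H2) says that $-F$ is relaxed one-sided Lipschitz with constant zero. Solutions of inclusions with relaxed one-sided Lipschitz maps are localized and represented in [3, 6, 12], and Lemma 2.1 adapts the fixed point argument of [3]. The closest topological results we know are Ricceri's theorem [11], by which the fixed points of a convex-valued contraction form an absolute retract, and its extension [7]. Every contractible polyhedron is an absolute retract, so results of this kind do not distinguish a ball from the dunce hat.

A bilinear reformulation related to that of Section 2 appears in [9]. The idea of obtaining collapses from a moving hyperplane is due to Wegner [16]. It was applied to convex covers of a convex set in [4, 8], a setting close to the case of constant $F$; see also [1]. For variable $F$ the hyperplane has to be chosen by means of the monotonicity condition, and that choice has to remain possible in every link.

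## 2 Solutions as zeros of a quadratic form

In this section we translate the GVI into a form that is stable under localization. We begin with an existence result.

**Lemma 2.1.** Let (H1) hold. For every $y\in K$ there is $(x,u)\in S$ such that $u$ maximizes $\langle\cdot,x-y\rangle$ over $F(x)$.

*Proof.* The map $F$ is Hausdorff continuous on $K$ by [15]. Hence $F_y(x)=\arg\max_{u\in F(x)}\langle u,x-y\rangle$ has closed graph and nonempty compact convex values. By Kakutani's theorem, the map $(x,u)\mapsto\{\Pi_K(x-u)\}\times F_y(x)$ has a fixed point in $K\times F(K)$. □

A *configuration* $(V,b,R,\pi)$ consists of:

- a finite-dimensional real vector space $V$ with a symmetric bilinear form $b$;
- a finite set $R\subset V$ such that $b(r,r)=0$ and $b(r,r')\ge0$ for all $r,r'\in R$;
- a linear map $\pi:V\to E$, with $E$ finite-dimensional, such that $b$ vanishes on $\ker\pi\times\ker\pi$.

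Orthogonality in $V$ refers to $b$. Let $P=\operatorname{cone}R$ be the convex cone generated by $R$, and let $\Sigma=\{w\in P:b(w,w)=0\}$. A *clique* is a set of pairwise orthogonal elements of $R$. Then $\Sigma$ is the union of the cones generated by the cliques, and $P\cap w^\perp=\operatorname{cone}(R\cap w^\perp)$ for $w\in P$. For $w,w'\in\Sigma$, expanding $b(w\pm w',w\pm w')$ gives

$$w+w'\in\Sigma\iff b(w,w')=0,\qquad\quad \pi w=\pi w'\ \Longrightarrow\ b(w,w')=0.\tag{1}$$

For $w\in\Sigma$, the *localization at $w$* is the configuration on $w^\perp/\mathbb Rw$ given by the induced form, the image of $R\cap w^\perp$, and the induced map into $E/\mathbb R\pi w$. The kernel of this map is the image of $\ker\pi\cap w^\perp$, so the form vanishes on it. The zero set of the localization is the image of $\Sigma\cap w^\perp$.

For $q\in V^*$ put $f_q(h)=2q(h)+b(h,h)$. We call $h\in P$ *feasible for $q$* if $q+b(h,\cdot)\ge0$ on $R$. We call $q$ *admissible* if $f_q(h)>0$ for every feasible $h$.

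**Lemma 2.2.** Let $q$ be admissible.

(a) There is $r\in R$ with $q(r)<0$.

(b) If $w_0\in\Sigma$, $q(w_0)\le0$ and $t\ge0$, then $q+t\,b(w_0,\cdot)$ is admissible.

(c) If $w\in\Sigma$ and $q(w)=0$, then $q$ induces an admissible functional on the localization at $w$.

(d) Every functional sufficiently close to $q$ is admissible.

*Proof.* (a) Otherwise $h=0$ is feasible.

(b) If $h$ is feasible for $q_t=q+t\,b(w_0,\cdot)$, then $h+tw_0$ is feasible for $q$. Therefore $f_{q_t}(h)=f_q(h+tw_0)-2tq(w_0)>0$.

(c) Let $h\in P\cap w^\perp$ satisfy $q+b(h,\cdot)\ge0$ on $R\cap w^\perp$. For large $\rho$ the vector $h+\rho w$ is feasible for $q$, and $f_q(h)=f_q(h+\rho w)>0$.

(d) Suppose that $q'$ is not admissible. Among the feasible vectors $h=\sum a_rr$ with $a\ge0$ and $f_{q'}(h)\le0$, choose one minimizing $\sum a_r$. For $\varepsilon>0$ we have

$$f_{q'}(h-\varepsilon r)=f_{q'}(h)-2\varepsilon\,[q'(r)+b(h,r)]\le0.$$

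So if $a_r>0$, minimality gives $r'\in R$ with $b(r,r')>0$ and $q'(r')+b(h,r')=0$. Hence $a_r\le -q'(r')/b(r,r')$. If non-admissible functionals converged to $q$, the corresponding vectors $h$ would thus be bounded. A cluster point would contradict the admissibility of $q$. □

We now attach a configuration to the GVI, allowing a shift of $F$ for later use. Fix $e\in\mathbb R^n$, let $I=\{0\}$ or $I=[0,1]$, and set

$$S_I=\{(x,u,\theta):\ \theta\in I,\ (x,u)\in B,\ u-\theta e\in F(x)\}.$$

On $V=\mathbb R^{2n+3}$, with coordinates $(x,u,\theta,\lambda,\beta)$, consider the form

$$b(v,v')=\langle u,x'\rangle+\langle u',x\rangle+\lambda\beta'+\lambda'\beta,$$

and put $\iota(x,u,\theta)=(x,u,\theta,1,-\langle u,x\rangle)$. For $v=(y,z,\theta',1,\beta)$ a direct computation gives

$$b(v,\iota(x,u,\theta))=\tfrac12\,b(v,v)-\langle u-z,x-y\rangle.\tag{2}$$

**Lemma 2.3.** Let (H1) hold. The set $S_I$ is a finite union of polytopes on each of which $\iota$ is affine. Let $R$ be the image under $\iota$ of their vertices. Then $b\ge0$ on $R\times R$, $b(r,r)=0$ for $r\in R$, and $\Sigma=\mathbb R_+\iota(S_I)$. Every nonzero element of $P$ has the form $\lambda(y,z,\theta,1,\beta)$ with $\lambda>0$, $\theta\in I$ and $z-\theta e\in F(y)$.

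*Proof.* For a nonempty face $\tau$ of $K$, take the points of $S_I$ such that $x\in\tau$ and every point of $\tau$ minimizes $\langle u,\cdot\rangle$ over $K$. These polytopes cover $S_I$. On each of them $\langle u,x\rangle=\langle u,x_\tau\rangle$ for a fixed $x_\tau\in\tau$, so $\iota$ is affine. For $r_i=\iota(x_i,u_i,\theta_i)\in R$ we have

$$b(r_i,r_j)=\langle u_i,x_j-x_i\rangle+\langle u_j,x_i-x_j\rangle,$$

and both terms are nonnegative. Clearly $\iota(S_I)\subseteq\Sigma$.

Conversely, let $w=\sum a_ir_i$ be a convex combination of a clique, with first components $(\bar x,\bar u,\bar\theta)$. Both terms above vanish, so $\langle u_i,\bar x\rangle=\langle u_i,x_i\rangle$ for every $i$. Hence $(\bar x,\bar u)\in B$ and $w=\iota(\bar x,\bar u,\bar\theta)$. The convexity of $\mathrm{Gr}(F)$ gives $\bar u-\bar\theta e\in F(\bar x)$, and also the last assertion. □

## 3 A collapsing procedure

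Our reference for PL topology is [13]. A *polyhedron* is a finite union of polytopes. Suppose that $Y=Y'\cup Q$, where $Q$ is a PL ball and $Q\cap Y'$ is the closure of $\partial Q\setminus\Phi$ for a PL ball $\Phi\subset\partial Q$ of dimension $\dim Q-1$. Passing from $Y$ to $Y'$ is an *elementary collapse*. We write $Y\searrow Y'$ for a finite sequence of these, and call $Y$ *collapsible* if it collapses to a point. We use the following standard facts, where $p*L$ is the cone over $L$ with apex $p$.

(P1) If $Y_1\searrow Y_1\cap Y_2$, then $Y_1\cup Y_2\searrow Y_2$.

(P2) If $L\searrow L'$, then $p*L\searrow(p*L')\cup L$. If $L$ is collapsible, then $p*L\searrow L$.

(P3) A PL ball is collapsible, and a collapsible PL manifold is a PL ball (Whitehead's theorem).

If $Z$ is a finite union of convex polyhedral cones, its *link* $\operatorname{lk}Z$ is a polyhedron in $Z\setminus\{0\}$ meeting each ray of $Z$ exactly once. Links, and links of pairs, are unique up to PL homeomorphism.

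Let $\mathcal T$ be a finite simplicial complex, and write $\sigma^\circ$ for the relative interior of a simplex $\sigma$. A family of possibly empty polytopes $A_\sigma\subseteq\sigma$ is *coherent* if $A_\sigma\cap\tau\subseteq A_\tau$ whenever $\tau$ is a face of $\sigma$. Its union $A$ then satisfies $A\cap\sigma^\circ=A_\sigma\cap\sigma^\circ$.

**Lemma 3.1.** Let $(A_\sigma)$ and $(A'_\sigma)$ be coherent, with $A'_\sigma\subseteq A_\sigma$. Assume the following whenever $A\cap\sigma^\circ\ne A'\cap\sigma^\circ$.

(a) $\dim A_\sigma=\dim\sigma$. The union $\Phi$ of the facets of $A_\sigma$ that meet $\sigma^\circ$ consists either of one facet, or of two facets sharing a ridge that meets $\sigma^\circ$.

(b) $A'_\sigma=\{g'\le0\}$ for an affine function $g'$ on $\sigma$ which is positive on $\Phi\cap\sigma^\circ$.

Then $A\searrow A'$.

*Proof.* Replace $A_\sigma$ by $A'_\sigma$ one simplex at a time, in order of decreasing dimension. Each intermediate family is coherent, so each step changes the union only inside $\sigma^\circ$. If anything is removed, it is the interior of the polytope $Q=A_\sigma\cap\{g'\ge0\}$ together with the interior of the ball $\Phi\subset\partial Q$. This is an elementary collapse. □

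Note that (a) holds if $A_\sigma=\{g\le0\}$ meets $\sigma^\circ$ and the affine function $g$ is positive somewhere on $\sigma$.

Now fix a configuration. For $q\in V^*$ and $\xi\in E$ define

$$\gamma_q(\xi)=\inf\{q(w):w\in\Sigma,\ \pi w=\xi\}\in[-\infty,+\infty],$$

$$Z(q)=\{\gamma_q\le0\}=\pi(\Sigma\cap\{q\le0\}),\qquad Z^-(q)=\{\gamma_q=-\infty\}.$$

By linear programming, $Z^-(q)\neq\emptyset$ if and only if $q$ is negative somewhere on $\Sigma\cap\ker\pi$.

Subdivide $\pi\Sigma$ into a simplicial fan so that $\pi(\operatorname{cone}G)$ is a union of cones of the fan for every clique $G$. Choosing a generator on each ray gives a simplicial complex $\mathcal T$ whose union $|\mathcal T|$ is a link of $\pi\Sigma$. For $\sigma\in\mathcal T$, let $\mathcal G(\sigma)$ be the set of cliques $G$ such that the vectors $\pi r$, $r\in G$, are linearly independent and $\sigma\subseteq\pi(\operatorname{cone}G)$. Let $s_G$ be the inverse of the restriction of $\pi$ to $\operatorname{span}G$.

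**Lemma 3.2.** For each $\sigma\in\mathcal T$ there is a clique $H_\sigma$ with the following property. If $q$ is negative somewhere on $\operatorname{cone}H_\sigma\cap\ker\pi$, then $\gamma_q=-\infty$ on $\sigma$, and we put $\gamma_{q,\sigma}=-\infty$. Otherwise the function

$$\gamma_{q,\sigma}=\min_{G\in\mathcal G(\sigma)}q\circ s_G\tag{3}$$

agrees with $\gamma_q$ on $\sigma^\circ$ and equals a single $q\circ s_G$ on all of $\sigma$. In both cases $\gamma_{q,\tau}\le\gamma_{q,\sigma}$ on every face $\tau$ of $\sigma$.

*Proof.* Let $w$ be a strictly positive combination of a clique $G$, with $\pi w\in\sigma^\circ$. Then $\sigma\subseteq\pi(\operatorname{cone}G)$. Any $\xi\in\sigma^\circ$ equals $\varepsilon\pi w+(1-\varepsilon)\xi'$ for some $\varepsilon\in(0,1)$ and $\xi'\in\sigma$. So $\xi$ too is the image of a strictly positive combination of $G$. By (1), the union $H_\sigma$ of all such cliques is a clique. Hence

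$$\gamma_q(\xi)=\inf\{q(w):w\in\operatorname{cone}H_\sigma,\ \pi w=\xi\}\qquad\forall\,\xi\in\sigma^\circ.$$

The first assertion follows. In the other case this linear program has a basic optimal solution, so $\gamma_q$ agrees with (3) on $\sigma^\circ$. It is concave there by (3), and convex as the value of a linear program. It is therefore affine, and coincides with one of the finitely many functions in (3). The last assertion follows from the first one and from $\mathcal G(\sigma)\subseteq\mathcal G(\tau)$. □

The function $\gamma_q$ may jump between a simplex and its faces. This is why the induction below needs the relative statement (i) as well as (ii).

**Theorem 3.1.** For every configuration there is a Lebesgue null subset of $V^*$ such that every admissible $q$ outside it satisfies:

(i) if $Z^-(q)\ne\emptyset$, then $\operatorname{lk}Z(q)\searrow\operatorname{lk}Z^-(q)$;

(ii) if $Z^-(q)=\emptyset$, then $\operatorname{lk}Z(q)$ is collapsible.

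*Proof.* We use induction on $\dim E$. If $E=\{0\}$, then $Z(q)=Z^-(q)=\{0\}$ by Lemma 2.2(a), and there is nothing to prove.

Choose $w_0\in\Sigma$ with $q(w_0)<0$ as follows.

- In case (i), take $w_0$ among fixed generators of the cones $\operatorname{cone}G\cap\ker\pi$, where $G$ runs over the cliques.
- In case (ii), extend some $r$ with $q(r)<0$ to a maximal clique $G_0$. Take for $w_0$ a combination of $G_0$ with positive integer coefficients, that of $r$ being large. By maximality, $\Sigma\cap w_0^\perp=\operatorname{cone}G_0$.

In both cases $w_0$ belongs to a countable set independent of $q$. For $t\ge0$ put

$$\ell=b(w_0,\cdot),\qquad q_t=q+t\ell,\qquad Y_t=|\mathcal T|\cap Z(q_t).$$

Each $q_t$ is admissible by Lemma 2.2(b). The set $Y_t$ is the union of the coherent family $\{\gamma_{q_t,\sigma}\le0\}$, and it decreases with $t$. The simplices with $\gamma_{q_t,\sigma}=-\infty$ do not depend on $t$. Indeed, $\ell$ vanishes on $\ker\pi$ in case (i), while $q_t\ge q\ge0$ on $\Sigma\cap\ker\pi$ in case (ii).

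Let $\mathcal W$ be the finite set of vectors $s_G(p)$, where $p$ is a vertex of $\mathcal T$ and $G\in\mathcal G(p)$. Call $t$ *critical* if $q_t(w)=0$ for some $w\in\mathcal W$. The elements of $\mathcal W$ are nonzero, and none is a positive multiple of another. After excluding countably many hyperplanes of $V^*$, we may therefore assume that $q$ has no zero in $\mathcal W$ and that the ratios $q(w)/\ell(w)$, for $w\in\mathcal W$ with $\ell(w)>0$, are distinct. Thus there are finitely many critical times, all positive, and at each of them exactly one $w\in\mathcal W$ is a zero of $q_t$.

For fixed $w_0$ and $w$ with $\ell(w)>0$, the map $q\mapsto q-\frac{q(w)}{\ell(w)}\ell$ induces a linear surjection from $V^*$ onto $(w^\perp/\mathbb Rw)^*$. After excluding a further null set, we may thus assume that at each critical time the induced functional avoids the exceptional set of the localization at $w$.

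*Step 1. If $[t,t')$ contains no critical time, then $Y_t\searrow Y_{t'}$.*

Write $g_\sigma=\gamma_{q_t,\sigma}$ and $g'_\sigma=\gamma_{q_{t'},\sigma}$, and suppose that $Y_t$ and $Y_{t'}$ differ in $\sigma^\circ$. Then $g'_\sigma$ is positive at some vertex. By (3) and the absence of critical times, so is $g_\sigma$. Moreover, $g'_\sigma-g_\sigma$ is affine, nonnegative and not identically zero, hence positive on $\sigma^\circ$. Lemma 3.1 applies.

*Step 2. If $t$ is critical and $(t,t']$ contains no critical time, then $Y_t\searrow Y_{t'}$.*

Keep the notation $g_\sigma,g'_\sigma$. Let $w$ be the zero of $q_t$ in $\mathcal W$, let $p=\pi w$, and let $\kappa:E\to E/\mathbb Rp$ be the quotient map. The functional $\bar q$ induced by $q_t$ on the localization at $w$ is admissible by Lemma 2.2(c). We claim that for $\sigma\ni p$ and $\xi\in\sigma^\circ$,

$$\gamma_{\bar q}(\kappa\xi)=\begin{cases}+\infty&\text{if }g_\sigma(p)>0,\\ g_\sigma(\xi)&\text{if }g_\sigma(p)=0,\\ +\infty\text{ or }-\infty&\text{if }g_\sigma(p)<0.\end{cases}\tag{4}$$

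Let $w'\in\Sigma\cap w^\perp$ satisfy $\pi w'=\xi+cp$. For large $\rho$, the vector $w'+\rho w\in\Sigma$ projects into the open cone over $\sigma$. Hence

$$\gamma_{q_t}(\xi+(c+\rho)p)=g_\sigma(\xi)+(c+\rho)g_\sigma(p)\le q_t(w').\tag{5}$$

If $g_\sigma(p)>0$, this is impossible, so no such $w'$ exists.

If $g_\sigma(p)=0$, then (5) gives $\gamma_{\bar q}(\kappa\xi)\ge g_\sigma(\xi)$. Write $g_\sigma=q_t\circ s_G$. Then $s_G(p)=w$ by the uniqueness of $w$, so $s_G(\xi)\in\Sigma\cap w^\perp$ and equality holds.

If $g_\sigma(p)<0$ and $w'$ exists, then the left side of (5) equals or tends to $-\infty$ as $\rho\to\infty$. By (1), every element of $\Sigma$ with the same image as $w'+\rho w$ is orthogonal to $w'+\rho w$, and hence to $w$. Thus $\gamma_{\bar q}(\kappa\xi)=-\infty$, and (4) is proved.

Let $\mathcal O=\{\sigma\ni p:g_\sigma(p)=0\}$. By (3), $g'_\sigma(p)>0$ for $\sigma\in\mathcal O$. Let $\alpha$ be the barycentric coordinate of $p$ on $|\mathcal T|$, and put

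$$N=\{\alpha\ge1-\delta\},\qquad \dot N=\{\alpha=1-\delta\}.$$

Take $\delta>0$ so small that $g'_\sigma>0$ on $\sigma\cap N$ for $\sigma\in\mathcal O$, and that $g_\sigma$ has constant sign on $\sigma\cap N$ for the other $\sigma\ni p$.

The map $\kappa$ is injective on $N$, and $\kappa(\dot N)$ is a link of the quotient fan at $p$. This fan covers $Z(\bar q)$, since $\pi w'+\rho p\in\pi\Sigma$ for all $w'\in\Sigma\cap w^\perp$ and $\rho\ge0$. Put

$$C=N\cap\kappa^{-1}Z(\bar q),\qquad C^-=N\cap\kappa^{-1}Z^-(\bar q),\qquad L=C\cap\dot N.$$

Then $C=p*L$, and $C^-$ is either empty or a subcone of $C$. The induction hypothesis and (P2) give $C\searrow C^-\cup L$.

By (4), $C\subseteq Y_t$. Also by (4), the set removed in this collapse consists of the points $\xi\in\sigma^\circ$, $\sigma\in\mathcal O$, with $g_\sigma(\xi)\le0$ and $\alpha(\xi)>1-\delta$. By (P1), $Y_t$ collapses to the union $A$ of the coherent family

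$$A_\sigma=\{g_\sigma\le0,\ \alpha\le1-\delta\}\quad(\sigma\in\mathcal O),\qquad A_\sigma=\{g_\sigma\le0\}\quad(\sigma\notin\mathcal O).$$

We finish by applying Lemma 3.1 with $A'_\sigma=\{g'_\sigma\le0\}\subseteq A_\sigma$. For $\sigma\notin\mathcal O$, no vertex value of $g_\sigma$ is zero, and the argument of Step 1 applies.

Let $\sigma\in\mathcal O$ with $A_\sigma\cap\sigma^\circ\neq\emptyset$. The values of $g_\sigma$ at the vertices other than $p$ are nonzero, and one of them is negative. If none is positive, $\Phi$ is the single facet $\{\alpha=1-\delta\}$. Otherwise $\Phi$ consists of the two facets given by $g_\sigma=0$ and $\alpha=1-\delta$, whose common ridge meets $\sigma^\circ$. Condition (b) holds because $g'_\sigma>g_\sigma$ on $\sigma^\circ$ and $g'_\sigma>0$ on $\sigma\cap N$. Thus $A\searrow Y_{t'}$.

*Step 3. Large $t$.*

By Steps 1 and 2, $Y_0\searrow Y_t$ for all large $t$. Let $\mathcal T_0$ be the subcomplex of the simplices contained in $Z^-(q)$ in case (i), and in $\pi(\operatorname{cone}G_0)$ in case (ii).

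Let $\xi$ be the barycenter of a simplex $\sigma\notin\mathcal T_0$. Then $\ell(s_G(\xi))>0$ for all $G\in\mathcal G(\sigma)$. In case (ii) this follows from $\Sigma\cap w_0^\perp=\operatorname{cone}G_0$. In case (i), if $\ell(s_G(\xi))=0$, then the vectors $s_G(\xi)+\rho w_0\in\Sigma$ would give $\xi\in Z^-(q)$. Hence $\gamma_{q_t,\sigma}(\xi)>0$ for large $t$. Lemma 3.1, with $A'_\sigma=\emptyset$ and $g'=1$ outside $\mathcal T_0$, yields

$$Y_t\searrow Y_t\cap|\mathcal T_0|.$$

In case (i) the right side is $\operatorname{lk}Z^-(q)$, and we are done.

In case (ii), let $\xi$ be the barycenter of $\sigma\in\mathcal T_0$. For large $t$, a clique $G$ with $\gamma_{q_t,\sigma}=q_t\circ s_G$ must satisfy $\ell(s_G(\xi))=0$, and then $s_G(\sigma)\subseteq\operatorname{cone}G_0$. It follows that $Y_t\cap|\mathcal T_0|$ is a link of the convex cone

$$Z_0=\pi(\operatorname{cone}G_0\cap\{q\le0\}).$$

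This cone contains $\pi w_0$. It does not contain $-\pi w_0$, since otherwise $q$ would be negative somewhere on $\Sigma\cap\ker\pi$. So $Z_0$ is not a linear subspace, and its link is a PL ball. By (P3), $Y_0$ is collapsible. □

## 4 The shape of the solution set

The null set in Theorem 3.1 restricts only the auxiliary functional $q$, so no genericity of $K$ or $F$ is needed below.

**Theorem 4.1.** If (H1) and (H2) hold, then $S$, $X$ and $U$ are collapsible polyhedra.

*Proof.* Use Lemma 2.3 with $I=\{0\}$. Let $\pi$ retain the coordinates $(x,u,\lambda)$, $(x,\lambda)$ or $(u,\lambda)$. In each case $b$ vanishes on the kernel, and $\operatorname{lk}\pi\Sigma$ is a copy of $S$, $X$ or $U$, respectively.

Fix $v_0=(y_0,z_0,0,1,\beta_0)$ with $z_0\in F(y_0)$. Take $\beta_0$ so negative that $b(v_0,v_0)<0$ and that $q=b(v_0,\cdot)$ is negative on $R$. We check that $q$ is admissible.

Let $h$ be feasible. By the convexity of the graph, $v_0+h=\lambda v$ with $\lambda>0$, $v=(y,z,0,1,\beta)$ and $z\in F(y)$. Feasibility means that $b(v,\cdot)\ge0$ on $P$. Lemma 2.1 and (H2) give $(x,u)\in S$ with $\langle u-z,x-y\rangle\ge0$. Then (2) yields $b(v,v)\ge0$, so

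$$f_q(h)=\lambda^2b(v,v)-b(v_0,v_0)>0.$$

By Lemma 2.2(d) there is an admissible $q'$ which is negative on $R$ and lies outside the null set of Theorem 3.1. We have $Z(q')=\pi\Sigma$. Also $Z^-(q')=\emptyset$, because $\lambda>0$ on $\Sigma\setminus\{0\}$. Theorem 3.1(ii) concludes the proof. □

We next examine $S$ near a solution $(x_0,u_0)$, according to whether or not $u_0$ lies in the relative interior $\operatorname{ri}F(x_0)$.

**Lemma 4.1.** Let (H1) and (H3) hold. If $(x_0,u_0)\in S$, $\dim F(x_0)=d$ and $u_0\in\operatorname{ri}F(x_0)$, then a neighborhood of $(x_0,u_0)$ in $S$ is PL homeomorphic to an open subset of $\mathbb R^d$.

*Proof.* Write the affine hull of $\mathrm{Gr}(F)$ as

$$\mathcal A=\{(x,Mx+c+\omega):\ x\in\operatorname{aff}K,\ \omega\in W\},$$

where $W$ is a subspace of dimension $d$. A defining inequality of $\mathrm{Gr}(F)$ that is active at $(x_0,u_0)$ is constant in the directions $\{0\}\times W$. On $\mathcal A$ it therefore depends only on $x$, and it holds for all $x\in K$. Hence $S$ coincides with $B\cap\mathcal A$ near $(x_0,u_0)$.

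Let $L_K$ be the subspace parallel to $\operatorname{aff}K$. By (H3), $\langle M\xi,\xi\rangle>0$ for all nonzero $\xi\in L_K$ with $\Pi_W\xi=0$. By compactness of the unit sphere, $M+\rho\,\Pi_W$ is positive definite on $L_K$ for large $\rho$. Replace $M$ by this matrix, which does not change $\mathcal A$.

For each $\omega\in W$, the variational inequality on $K$ with the strongly monotone map $Mx+c+\omega$ has a unique solution, which depends continuously on $\omega$. Thus $(x,u)\mapsto u-Mx-c$ is a PL homeomorphism from $B\cap\mathcal A$ onto $W$. □

For $s\in S$, let $T(s)$ be the cone such that $S$ coincides with $s+T(s)$ near $s$. Let $\Lambda(s)$ be the largest linear subspace with $T(s)+\Lambda(s)=T(s)$.

**Lemma 4.2.** Let (H1) and (H3) hold. If $s=(x_0,u_0)\in S$ and $u_0\notin\operatorname{ri}F(x_0)$, then $\operatorname{lk}(T(s)/\Lambda(s))$ is collapsible.

*Proof.* Write $T=T(s)$ and $\Lambda=\Lambda(s)$. Choose $e$ with $u_0+e\in\operatorname{ri}F(x_0)$. Use Lemma 2.3 with $I=[0,1]$, and put $w_s=\iota(s,0)$. The map

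$$(x,u,\theta,\lambda,\beta)\mapsto(x-\lambda x_0,\ u-\lambda u_0,\ \theta)$$

identifies $w_s^\perp/\mathbb Rw_s$ with $\mathbb R^{2n}\times\mathbb R$.

It sends $\Sigma\cap w_s^\perp$ onto the tangent cone $\tilde T$ of $S_I$ at $(s,0)$. Indeed, by (1), a point of $S_I$ whose lift is orthogonal to $w_s$ is joined to $(s,0)$ by a segment in $S_I$. Conversely, a point of $S_I$ close to $(s,0)$ lies with it in one of the polytopes of Lemma 2.3, so the two lifts are orthogonal.

Let $T_B$ and $T_F$ be the tangent cones of $B$ and $\mathrm{Gr}(F)$ at $s$. Then

$$T=T_B\cap T_F,\qquad \tilde T=\{(\xi,\theta):\ \theta\ge0,\ \xi\in T_B,\ \xi-\theta(0,e)\in T_F\}.$$

The convex cone $T_F$ contains $(0,e)$. It does not contain $(0,-e)$, because $u_0\notin\operatorname{ri}F(x_0)$. Hence $\tilde T$ projects onto $T$, meets $\{\theta=0\}$ in $T\times\{0\}$, and contains no point $(0,\theta)$ with $\theta>0$.

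The induced form is nonnegative on pairs of vectors of $\operatorname{conv}\tilde T$. So the lineality space of this cone is orthogonal to $\tilde T$, and translations along it preserve $\tilde T$. It lies in $\{\theta=0\}$, and therefore equals $\Lambda\times\{0\}$. We obtain a configuration on $\operatorname{span}\tilde T/(\Lambda\times\{0\})$, with $\pi(\xi,\theta)=\xi\bmod\Lambda$; the form vanishes on $\ker\pi$ because it does not involve $\theta$. The convex cone of this configuration is pointed. Its zero set projects onto $T/\Lambda$ and meets $\ker\pi$ only at the origin.

We claim that $q=-\theta$ is admissible for this configuration. Lift a feasible vector to $h\in P\cap w_s^\perp$ and add a large multiple of $w_s$, which does not change $f_q(h)$. We may then assume that $q+b(h,\cdot)\ge0$ on all of $P$, and that

$$h=\lambda v,\qquad v=(y,z,\theta,1,\beta),\qquad \lambda>0,\quad 0\le\theta\le\tfrac12,\quad z-\theta e\in F(y).$$

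The function

$$\psi(x)=\max_{u'\in F(x)}\langle u'-z+\theta e,\,x-y\rangle$$

is continuous on $K$ and vanishes at $y$. By (H3) it is positive elsewhere. Hence for sufficiently small $\varepsilon\in(0,\frac12)$,

$$\psi(x)+\varepsilon\langle e,x-y\rangle\ge-\frac{\varepsilon}{2\lambda}\qquad\forall\,x\in K.\tag{6}$$

Indeed, (6) is clear where $2\lambda\|e\|\,\|x-y\|\le1$, and on the rest of $K$ the function $\psi$ is bounded away from zero.

Lemma 2.1, applied to $F+(\theta+\varepsilon)e$, gives $(x,u,\theta+\varepsilon)\in S_I$ such that $\langle u-z,x-y\rangle$ equals the left side of (6). For $w=\iota(x,u,\theta+\varepsilon)$, formula (2) gives

$$0\le q(w)+b(h,w)\le-\theta-\varepsilon+\frac\lambda2\,b(v,v)+\frac\varepsilon2.$$

Therefore $f_q(h)=\lambda^2b(v,v)-2\lambda\theta\ge\lambda\varepsilon>0$, which proves the claim.

Since $q\le0$ on a pointed cone, Lemma 2.2(d) provides a nonempty open set of admissible functionals that are negative on this cone outside the origin. For each such $q'$ we have $Z(q')=T/\Lambda$ and $Z^-(q')=\emptyset$. Theorem 3.1(ii) applies to almost all of them. □

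We can now prove the main result.

**Theorem 4.2.** Let (H1) and (H3) hold, and assume that $\dim F(x)=d$ for all $x\in X$. Then $S$ is a PL ball of dimension $d$, and its boundary is $\{(x,u)\in S:u\notin\operatorname{ri}F(x)\}$.

*Proof.* We show that $S$ is a PL $d$-manifold near each $s=(x,u)\in S$, by descending induction on $m=\dim\Lambda(s)$. If $u\in\operatorname{ri}F(x)$, then $s$ is an interior manifold point by Lemma 4.1.

Otherwise, let $L=\operatorname{lk}(T(s)/\Lambda(s))$. For small $\xi\in T(s)\setminus\Lambda(s)$ we have $\Lambda(s+\xi)\supseteq\Lambda(s)+\mathbb R\xi$. By the induction hypothesis, $T(s)\setminus\Lambda(s)$ is a PL $d$-manifold. It is locally PL homeomorphic to $\mathbb R^{m+1}\times L$. Since links of simplices in a PL manifold are spheres or balls, $L$ is a PL manifold of dimension $d-m-1$.

By Lemma 4.2 and (P3), $L$ is a ball. So $T(s)$ is the product of $\mathbb R^m$ and the cone over a ball, and $s$ is a boundary point of a PL $d$-manifold.

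Thus $S$ is a compact PL $d$-manifold with the stated boundary. It is collapsible by Theorem 4.1, hence a ball by (P3). □

For $d=0$ this is the uniqueness of the solution. The assumption on the dimension cannot be dropped, and (H3) cannot be weakened to (H2), as the next two examples show.

**Example 4.1.** Let $K=[-2,2]\times[0,2]$ and

$$F(x)=[x_1-1,\ x_1+1]\times[x_2-x_1,\ 2x_2-x_1].$$

The graph is a polytope. It is the union of the graphs of the strictly monotone maps $(x_1+a,\ cx_2-x_1)$ with $|a|\le1$ and $1\le c\le2$, so (H3) holds. Here $d=2$, but $\dim F(x)=1$ when $x_2=0$. The set $S$ is the union of the segment

$$\{((x_1,0),(0,-x_1)):\ -1\le x_1\le0\}$$

and the triangle $\{(x,0):0\le x_1\le1,\ x_1/2\le x_2\le x_1\}$, which meet in one point. It is not a ball.

**Example 4.2.** Let $K=[0,1]^2$ and $F(x)=\{(a,a):|a|\le1\}$. Then (H1) and (H2) hold, and all the values have dimension one. The set $S$ is the square $K\times\{0\}$ with a segment attached at each of two opposite corners.

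**Remark 4.1.** Known results on cube complexes show that, for $X$, the conclusion of Theorem 4.1 cannot be improved even under the assumptions of Theorem 4.2. By van de Vel [14], every collapsible polyhedron is PL homeomorphic to a finite median cube complex, that is, to a finite CAT(0) cube complex [5]; see also [1]. By [2, Section 2], such a complex can be written as

$$Y=\{x\in[0,1]^n:\ (1-x_i)x_j=0\ \text{ if } i\prec j,\quad x_ix_j=0\ \text{ if }\{i,j\}\in\mathcal I\},$$

where $\prec$ is a strict partial order and $\mathcal I$ is a set of pairs. Number the indices so that $i\prec j$ implies $i<j$. Take $K=[0,1]^n$ and $F(x)=x-D$, with

$$D=\{\zeta\in[-2n,2n]^n:\ \zeta_i\ge\zeta_j+1\ \text{ if } i\prec j,\quad \zeta_i+\zeta_j\le0\ \text{ if }\{i,j\}\in\mathcal I\}.$$

Then $X=\Pi_K(D)\subseteq Y$. Conversely, given $x\in Y$, put $\zeta_i=n+1-i$ if $x_i=1$, $\zeta_i=-n-i$ if $x_i=0$, and $\zeta_i=x_i$ otherwise. Then $\zeta\in D$ and $\Pi_K(\zeta)=x$. Hence $X=Y$.

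**Remark 4.2.** Our proofs use that the graph is a polytope. We have not settled whether $S$ is a topological ball for an arbitrary compact convex graph, when $F$ is continuous, satisfies (H3) and has values of constant dimension.
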